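# Pull Back First, Average Later: A Short Proof of the Asymptotic Loss Landscape of Laplacian-Based Feature Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a dataset can be grouped by requiring each group to be smooth on its own similarity graph. Peterfreund, Lindenbaum, Kluger and Landa (2025) analyzed an entropy-regularized form of this criterion. In their model, the data are Gaussian linear images of samples drawn from smooth positive densities on closed manifolds. For partitions fixed in advance, they computed the high-dimensional limit of the loss. With two groups, they showed that its leading term selects the true proportions as the bandwidth vanishes. We give a short, self-contained proof of both results under the same assumptions. In latent coordinates, the loss depends only on a few Gram matrices of fixed size and one empirical measure, so its limit follows by continuity. The minimizers are then read off from a sum of nonnegative logarithms. This second argument works for any number of groups whose manifolds have positive dimension.

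## 1. Introduction

Embedding methods such as Diffusion Maps (Coifman & Lafon, 2006) describe a dataset through a single similarity graph. When different features follow different latent variables, that graph mixes their geometries. Peterfreund et al. (2025), henceforth PLKL, proposed to divide the features into $K$ parts and learn one graph per part. Their main result has two halves. Their Theorem 4.3 gives the almost sure limit of a regularized loss in a model with partially dependent manifolds, and their Theorem 4.4 minimizes the leading term of this limit when $K=2$.

However, the proof is long. It runs through six auxiliary lemmas and about 180 numbered lines (their Appendix I.2), and it imports a kernel expansion from Singer (2006). Most of the effort goes into three steps, which we replace as follows.

| Step | PLKL | This paper |
|---|---|---|
| Number of features $D\to\infty$ | Concentration of every pairwise distance, with a union bound over pairs (Lemmas I.5, I.6) | Convergence of $K^2$ matrices of fixed size |
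| Number of samples $N\to\infty$ | Two layers of Hoeffding bounds, one passed through a logarithm (Lemma I.7) | Deterministic continuity in the empirical measure |
| Minimization | Case analysis on regions of a square, for $K=2$ (Lemma I.10) | One identity and one test point, for every $K$ |

The first two replacements come from one observation: although $N$ and $D$ grow, the latent space stays fixed and compact. We therefore rewrite the loss on that space before taking any limit. We also prove the required kernel expansion, so that only textbook facts are used without proof.

As in the original proof, the manifolds have no boundary and the partitions are non-random. For the minimization, the manifolds specific to each group have positive dimension.

## 2. Related Work

The closest work is PLKL, which contains the only earlier proof that we know of. The model, the loss and the limiting formula are theirs. We also keep their outline: eliminate the graphs, pass to a population integral, factor it over the manifolds, and expand each factor. Our contribution is the treatment of the three steps in the table, including the extension of the last one to $K>2$.

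The expansion of Gaussian kernel integrals on a submanifold is classical (Coifman & Lafon, 2006, Lemma 8; Singer, 2006), and Liou & Lu (2025) compute it to all orders. We need only its leading term and an error bound. Our proof is the usual tangent-plane calculation, as in Coifman and Lafon, and we claim no novelty for it.

Once the graphs are eliminated, the loss is a sum of unnormalized kernel entropy estimates (Ahmad & Lin, 1976; Hall & Morton, 1993). Here the bandwidth stays fixed while $N\to\infty$, so two older ideas suffice. Empirical measures converge weakly (Varadarajan, 1958), and weak convergence is uniform over bounded equicontinuous families (Ranga Rao, 1962). Likewise, controlling a whole subspace in place of a list of distances is the idea behind subspace embeddings (Sarlós, 2006).

Finally, Chen et al. (2026) obtain guarantees for feature grouping in sub-Gaussian mixtures. Their model and objective differ from those studied here.

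**Notations:** We write $[K]=\{1,\dots,K\}$ and $\|v\|_\omega^2=\sum_d\omega_dv_d^2$, and set $0\log0=0$. The set $\mathcal W$ consists of the $N\times N$ row-stochastic matrices with zero diagonal. A *closed manifold* is a smooth compact submanifold of Euclidean space without boundary. Densities are taken with respect to its volume measure, and $h(f)=-\int f\log f$.

## 3. Our Approach

This section collects three deterministic facts. Section 3.1 eliminates the graph, and Section 3.2 takes two limits of what remains. The proofs are in Appendix A.1.

### 3.1. The smoothness score as an entropy estimate

Let $\mathcal X\subset\mathbb R^\ell$ be compact and let $Q$ be a quadratic form on $\mathbb R^\ell$. For points $x_1,\dots,x_N\in\mathcal X$ with $N\ge2$, and a probability measure $\mu$ on $\mathcal X$, define

$$\widehat H_N(Q)=-\frac1N\sum_{i=1}^N\log\Big(\frac1{N-1}\sum_{j\ne i}e^{-Q(x_i-x_j)}\Big),$$

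$$H(Q,\mu)=-\int\log\Big(\int e^{-Q(x-z)}\,d\mu(z)\Big)d\mu(x).$$

The first quantity arises from the Gibbs variational principle.

**Proposition 3.1.** *We have*

$$\min_{W\in\mathcal W}\ \frac1N\sum_{i,j}W_{ij}\big(Q(x_i-x_j)+\log W_{ij}\big)=\widehat H_N(Q)-\log(N-1).$$

### 3.2. Large samples and small bandwidths

In the next statement the points may change with $N$. Their empirical measure is $\hat\mu_N=\frac1N\sum_i\delta_{x_i}$.

**Proposition 3.2.** *If $\hat\mu_N\to\mu$ weakly on $\mathcal X$ and the coefficients of the quadratic forms $Q_N$ converge to those of $Q$, then $\widehat H_N(Q_N)\to H(Q,\mu)$.*

On a manifold, $H$ records the dimension and the entropy.

**Proposition 3.3.** *Let $\mu$ have a smooth positive density $f$ on a closed manifold $\mathcal M$ of dimension $m$. For $0<t\le1$,*

$$H\big(\|\cdot\|^2/t,\ \mu\big)=h(f)-\frac m2\log(\pi t)+O(t),$$

*where the implied constant depends only on $\mathcal M$ and $f$.*

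## 4. Analysis

We now state the problem, the model and the two theorems, which carry the same numbers as in PLKL. The proofs are in Appendix A.2.

Fix $K\ge2$. A partition of $D$ features is a family of nonzero vectors $\omega^{(1)},\dots,\omega^{(K)}\in\{0,1\}^D$ whose sum is the all-ones vector. Part $k$ holds the fraction $\hat b_k=\frac1D\sum_d\omega^{(k)}_d$ of the features.

**Problem 4.1** (PLKL). *Given $y_1,\dots,y_N\in\mathbb R^D$ and $\epsilon>0$, minimize over partitions the loss*

$$L_N=\min_{W^{(1)},\dots,W^{(K)}\in\mathcal W}\ \frac1{\epsilon N}\sum_{k=1}^K\sum_{i,j=1}^NW^{(k)}_{ij}\Big(\frac{\|y_i-y_j\|^2_{\omega^{(k)}}}{\hat b_k}+\epsilon\log W^{(k)}_{ij}\Big)+K\log(N-1).$$

This is expression (16) of PLKL, as displayed in their Appendix I.2.

**The model.** For $s\in[K+1]$, let $\mu_s$ have a smooth positive density $f_s$ on a closed manifold $\mathcal M_s\subset\mathbb R^{d_s}$ of dimension $m_s$. The latent points $x_i=(x_i^{(1)},\dots,x_i^{(K+1)})$ are independent samples from $\mu=\mu_1\otimes\dots\otimes\mu_{K+1}$ on $\mathcal X=\prod_s\mathcal M_s$.

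For a vector $v=(v^{(1)},\dots,v^{(K+1)})$, let $\tilde v^{(s)}$ be the concatenation of $v^{(s)}$ and $v^{(K+1)}$. The observation $y_i$ consists of the $K$ blocks

$$y_i^{(s)}=P^{(s)}\tilde x_i^{(s)}\in\mathbb R^{D_s},\qquad s\in[K],$$

where $P^{(s)}$ has independent $\mathcal N(0,1/D_s)$ entries and $D=\sum_sD_s$. These blocks are the true feature groups, and all of them share $\mathcal M_{K+1}$. Let $\omega^{(k,s)}$ be the restriction of $\omega^{(k)}$ to block $s$.

Pulling the loss back to the latent space gives an exact identity.

**Corollary 4.2.** *Define*

$$A_N^{(k,s)}=(P^{(s)})^T\operatorname{diag}(\omega^{(k,s)})P^{(s)},\qquad Q_N^{(k)}(v)=\frac1{\epsilon\hat b_k}\sum_{s=1}^K(\tilde v^{(s)})^TA_N^{(k,s)}\tilde v^{(s)}.$$

*Then $L_N=\sum_{k=1}^K\widehat H_N(Q_N^{(k)})$, evaluated at the latent points.*

The matrix $A_N^{(k,s)}$ has order $d_s+d_{K+1}$, whatever the values of $N$ and $D$.

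**The regime.** Let $N\to\infty$, with $D=D(N)$ satisfying $D/\log N\to\infty$ and $D_s/D\to\beta_s\in(0,1)$. Nothing is assumed about the joint law of the data for different $N$. We consider non-random partitions with limiting proportions

$$\frac1{D_s}\sum_d\omega_d^{(k,s)}\to p_s^{(k)},\qquad s,k\in[K].$$

Let $\mathcal P_\epsilon$ be the set of arrays $p$ with entries in $[\sqrt\epsilon,\,1-(K-1)\sqrt\epsilon]$ and $\sum_kp_s^{(k)}=1$ for each $s\in[K]$. To treat the shared manifold like the others, put

$$p_{K+1}^{(k)}=\sum_{s=1}^Kp_s^{(k)},\qquad b_k=\sum_{s=1}^K\beta_sp_s^{(k)},\qquad F(p)=\sum_{k=1}^K\sum_{s=1}^{K+1}\frac{m_s}2\log\frac{p_s^{(k)}}{b_k}.\tag{1}$$

Note that $\hat b_k\to b_k\in(0,1]$.

**Theorem 4.3.** *In this model and regime, let $0<\epsilon<1$, and take non-random partitions with limiting proportions $p\in\mathcal P_\epsilon$. Then $L_N$ converges almost surely to a constant*

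$$L_\epsilon(p)=F(p)+K\sum_{s=1}^{K+1}\Big(h(f_s)-\frac{m_s}2\log(\pi\epsilon)\Big)+O(\sqrt\epsilon).\tag{2}$$

*The implied constant depends only on $K$, the manifolds and the densities.*

Separating the terms with $s=K+1$ in $F$ turns (2) into formula (17) of PLKL. The next theorem locates the minimizers.

**Theorem 4.4.** *Let $K\ge2$ and $m_1,\dots,m_K\ge1$. There are $C,\epsilon_0>0$, depending only on $K$, the $m_s$ and the $\beta_s$, with the following property. If $0<\epsilon<\epsilon_0$ and $p\in\mathcal P_\epsilon$ satisfies $F(p)\le\min_{\mathcal P_\epsilon}F+1$, then for some permutation $\sigma$ of $[K]$,*

$$\big|p_s^{(k)}-\mathbf 1_{\{k=\sigma(s)\}}\big|\le C\sqrt\epsilon\qquad\text{for all }s,k\in[K].$$

For $K=2$, the minimizers $(p_1^{(1)},p_2^{(1)})$ therefore approach $\{(1,0),(0,1)\}$ as $\epsilon\to0$, which is Theorem 4.4 of PLKL. The two points differ only in the labels of the parts. Since the remainder in (2) is uniform in $p$, the conclusion also holds, for sufficiently small $\epsilon$, for the minimizers of the exact limit $L_\epsilon$ on $\mathcal P_\epsilon$.

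## 5. Discussion

The proof gives each term of (2) a direct meaning. Part $k$ estimates the entropy of $\mathcal M_s$ at the effective bandwidth $\epsilon b_k/p_s^{(k)}$. In $F$, the numerators reward keeping each true group together, while the denominators penalize leaving a part almost empty.

These results concern the limiting landscape, and they do not establish consistency of the finite-sample minimizer of Problem 4.1. PLKL likewise treat the partition as fixed, in the Gaussian tail bound of their Lemma I.6. In fact, (2) can fail for partitions that depend on the matrices $P^{(s)}$.

To see this, take $K=2$ and positive dimensions. Assign a feature to part 1 when the norm of its row of $P^{(s)}$ exceeds the median of its distribution. By Lemma A.1 and rotation invariance, all proportions tend to $1/2$, while the Gram matrices tend to $q_sI$ and $(1-q_s)I$ with $1/2<q_s<1$. For small $\epsilon$, the proof of Theorem 4.3 then yields (2) with the additional term

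$$\sum_{s=1}^2\frac{m_s}2\log\big(4q_s(1-q_s)\big)+\frac{m_3}2\log\big((q_1+q_2)(2-q_1-q_2)\big),$$

which is negative and independent of $\epsilon$. Corollary 4.2 holds for every partition, so it may be a useful starting point for the finite-sample question.

## A. Proofs

*Proofs overview.*

1. **Propositions 3.1–3.3** (Appendix A.1) follow from Jensen's inequality, equicontinuity and Taylor's formula, respectively.
2. **Corollary 4.2 and Lemma A.1** (Appendix A.2) supply the pull-back and the only probabilistic estimate.
3. **Theorem 4.3** combines these five statements.
4. **Theorem 4.4** uses only the definition of $F$.

### A.1. Proofs of Section 3

*Proof of Proposition 3.1.* The rows can be optimized separately. For row $i$, write $w_j=W_{ij}$ and $a_j=Q(x_i-x_j)$. By Jensen's inequality,

$$\sum_jw_j(a_j+\log w_j)=-\sum_{j:\,w_j>0}w_j\log\frac{e^{-a_j}}{w_j}\ \ge\ -\log\sum_{j\ne i}e^{-a_j},$$

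with equality when $w_j\propto e^{-a_j}$ for $j\neq i$. Average over $i$. ∎

*Proof of Proposition 3.2.* Let

$$g_N(x)=\int e^{-Q(x-z)}\,d\hat\mu_N(z),\qquad g(x)=\int e^{-Q(x-z)}\,d\mu(z).$$

Weak convergence gives $g_N\to g$ pointwise. These functions share a Lipschitz constant on the compact set $\mathcal X$, so the convergence is uniform. Replacing $Q_N$ by $Q$ changes the kernel by $o(1)$ uniformly on $\mathcal X^2$, and restoring the term $j=i$ changes an average by $O(1/N)$. Hence, uniformly in $i$,

$$\frac1{N-1}\sum_{j\ne i}e^{-Q_N(x_i-x_j)}=g_N(x_i)+o(1)=g(x_i)+o(1).$$

Since $g$ is continuous and $\min_{\mathcal X}g>0$,

$$\widehat H_N(Q_N)=-\int\log g\,d\hat\mu_N+o(1)\ \longrightarrow\ -\int\log g\,d\mu=H(Q,\mu).\qquad∎$$

*Proof of Proposition 3.3.* We first choose graph coordinates uniformly in $x\in\mathcal M$, using the compact form of the inverse function theorem. It says that a smooth map which is injective on a compact submanifold, and has invertible differential at each of its points, is a diffeomorphism on a neighborhood of it (Guillemin & Pollack, 1974, Chapter 1, §3).

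Apply this along the diagonal of $\mathcal M^2$ to the map $(x,z)\mapsto(x,\Pi_x(z-x))\in T\mathcal M$, where $\Pi_x$ is the orthogonal projection onto $T_x\mathcal M$. Its differential there is $(a,b)\mapsto(a,b-a)$. By compactness, there are $r,c>0$ such that, for every $x$, the manifold consists of a graph

$$z=x+u+\phi_x(u),\qquad u\in T_x\mathcal M,\quad\|u\|<r,\quad\phi_x(u)\perp T_x\mathcal M,$$

together with points at distance at least $c$ from $x$. Here $\phi_x(0)=0$ and $d\phi_x(0)=0$, and the derivatives of $\phi_x$ up to order three are bounded uniformly in $x$. All estimates below are thus uniform in $x$.

In the coordinate $u$, the measure $\mu$ has density $\rho_x(u)=f(z)\det(I+d\phi_x^Td\phi_x)^{1/2}$, so $\rho_x(0)=f(x)$. Also $\|z-x\|^2=\|u\|^2+\|\phi_x(u)\|^2$, with $\|\phi_x(u)\|=O(\|u\|^2)$. Taylor's formula and the bound $0\le1-e^{-a}\le a$ for $a\geq 0$ give

$$e^{-\|z-x\|^2/t}\rho_x(u)=e^{-\|u\|^2/t}\Big(f(x)+\langle\nabla\rho_x(0),u\rangle+O\big(\|u\|^2+\|u\|^4/t\big)\Big).$$

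The linear term integrates to zero over $\|u\|<r$. Let $U\sim\mathcal N(0,\frac t2I_m)$, whose density is $(\pi t)^{-m/2}e^{-\|u\|^2/t}$. Including the points outside the graph, we obtain

$$(\pi t)^{-m/2}\int e^{-\|z-x\|^2/t}\,d\mu(z)=f(x)\Pr(\|U\|<r)+O\Big(\mathbb E\|U\|^2+\frac{\mathbb E\|U\|^4}t+t^{-m/2}e^{-c^2/t}\Big).$$

Each of the three error terms is $O(t)$, and so is $\Pr(\|U\|\ge r)\le\mathbb E\|U\|^2/r^2$. The right side is therefore $f(x)+O(t)$.

Since $\min f>0$, its logarithm is $\log f(x)+O(t)$ for $t$ below some $t_0\in(0,1)$. Integrating against $\mu$ proves the claim for these $t$. On $[t_0,1]$ the claim holds after enlarging the constant, because $H(\|\cdot\|^2/t,\mu)$ and $\log t$ are continuous in $t$. ∎

### A.2. Proofs of Section 4

*Proof of Corollary 4.2.* By linearity of the model, $\|y_i-y_j\|^2_{\omega^{(k)}}/(\epsilon\hat b_k)=Q_N^{(k)}(x_i-x_j)$. Apply Proposition 3.1 for each $k$. ∎

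**Lemma A.1.** *Let $\xi$ be a real random variable with $\mathbb Ee^{\lambda|\xi|}<\infty$ for some $\lambda>0$. For each $N$, let $S_N$ be the average of $n_N$ independent copies of $\xi$, where $n_N/\log N\to\infty$. Then $S_N\to\mathbb E\xi$ almost surely, whatever the dependence between different $N$.*

*Proof.* This is Chernoff's standard argument. Fix $\eta>0$. For small $\theta>0$ and either sign,

$$\mathbb Ee^{\theta(\pm(\xi-\mathbb E\xi)-\eta)}=1-\theta\eta+O(\theta^2)<1.$$

Markov's inequality then gives $\Pr(|S_N-\mathbb E\xi|\ge\eta)\le2e^{-cn_N}$ for some $c>0$. These bounds are summable in $N$, so the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 4.3.* Apply Lemma A.1, with $n_N=N$, to each of the countably many monomials on $\mathcal X$. Polynomials are dense in $C(\mathcal X)$, so $\hat\mu_N\to\mu$ weakly, almost surely.

Next, let $n=\sum_d\omega_d^{(k,s)}$, so that $n\sim p_s^{(k)}\beta_sD$ and $n/\log N\to\infty$. The matrix $A_N^{(k,s)}$ is $n/D_s$ times an average of $n$ independent copies of $\gamma\gamma^T$, where $\gamma$ is a standard Gaussian vector. The entries of $\gamma\gamma^T$ are bounded in absolute value by $\|\gamma\|^2$, so Lemma A.1 gives $A_N^{(k,s)}\to p_s^{(k)}I$ almost surely. Consequently the coefficients of $Q_N^{(k)}$ converge to those of

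$$Q^{(k)}(v)=\sum_{s=1}^{K+1}\frac{\|v^{(s)}\|^2}{t_s^{(k)}},\qquad t_s^{(k)}=\frac{\epsilon b_k}{p_s^{(k)}}\le\sqrt\epsilon.$$

The inequality uses $b_k\le1$ and $p_s^{(k)}\ge\sqrt\epsilon$.

By Corollary 4.2 and Proposition 3.2, $L_N\to L_\epsilon(p):=\sum_kH(Q^{(k)},\mu)$ almost surely. Both $e^{-Q^{(k)}}$ and $\mu$ are products over $s$, so the inner integral in $H$ factors and its logarithm is a sum. Proposition 3.3 now gives

$$L_\epsilon(p)=\sum_{k=1}^K\sum_{s=1}^{K+1}H\big(\|\cdot\|^2/t_s^{(k)},\mu_s\big)=\sum_{k=1}^K\sum_{s=1}^{K+1}\Big(h(f_s)-\frac{m_s}2\log\frac{\pi\epsilon b_k}{p_s^{(k)}}\Big)+O(\sqrt\epsilon),$$

which is (2). ∎

*Proof of Theorem 4.4.* Put $\delta=\sqrt\epsilon$ and $m=m_1+\dots+m_K$, and assume $\delta\le1/K$. Constants below depend only on $K$, the $m_s$ and the $\beta_s$.

Given any $p\in\mathcal P_\epsilon$, choose for each $s\in[K]$ an index $\sigma(s)$ with $p_s^{(\sigma(s))}\ge1/K$. The numbers $p_s^{(\sigma(s))}\in[1/K,1]$ and $p_{K+1}^{(k)}/b_k\in[1,1/\min_s\beta_s]$ have bounded logarithms. Rearranging (1) therefore gives

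$$2F(p)-m(K-1)\log\delta=\sum_{s=1}^K\sum_{k\ne\sigma(s)}m_s\log\frac{p_s^{(k)}}\delta+m\sum_{k=1}^K\log\frac1{b_k}+O(1).\tag{3}$$

Every logarithm on the right is nonnegative.

Test (3) on the array with $p_s^{(k)}=\delta$ for all $k\ne s$, taking $\sigma(s)=s$. The first sum vanishes and $b_k\ge\beta_k/K$, so the right side is $O(1)$. Hence it is bounded above by a constant whenever $F(p)\le\min_{\mathcal P_\epsilon}F+1$. For such $p$, each of the nonnegative terms is bounded separately. Thus, for some constant $C_1$,

$$p_s^{(k)}\le C_1\delta\quad\text{for }k\ne\sigma(s),\qquad\qquad b_k\ge1/C_1\quad\text{for all }k.$$

If some $k$ were outside the range of $\sigma$, we would have $1/C_1\le b_k=\sum_s\beta_sp_s^{(k)}\le C_1\delta$. This is impossible once $\delta<C_1^{-2}$, so $\sigma$ is then a permutation. Finally, $0\le1-p_s^{(\sigma(s))}\le(K-1)C_1\delta$, and we may take $C=(K-1)C_1$. ∎
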